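# Rank Limits of Covariate-assisted Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the rank can be before the components of a partially observed tensor stop being stable under noise of small spectral norm, and how much covariates help. For rank $R$ and factor coherence $\rho$ with $R\lesssim\rho^{-2}$, the best worst-component error is the noise level times $1+R\rho$. Coupled covariate matrices do not reduce this factor, even when they are noiseless and attached to every mode. A rough estimate of one factor matrix reduces it to $1+R\rho^{3/2}$, and exact knowledge of two reduces it to a constant. We also find the signal-to-noise ratio needed for consistency, which jumps as the rank grows. In the setting of Ibriga and Sun, with dimension $n$ and ratio $\kappa$ between the extreme weights, the condition $R=o(\sqrt n)$ can be relaxed to $R\lesssim\sqrt n+n^{3/4}/\kappa$ and no further. With equal weights and rank of order $n^{3/4}$, noise of relative size $n^{-1/4}$ can replace a component by an orthogonal one without changing any covariate.

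## 1 Introduction

A partially observed tensor often comes with covariates along its modes. Ibriga and Sun (2023) describe the two sources by a CP decomposition and a matrix factorization with common factors. For an $n\times n\times n$ tensor revealed with probability $p$, they bound the error of every non-shared factor by
$$O_p\Big(\frac{\|\mathcal E\|}{\sqrt p\,\lambda_{\min}}\Big),\tag{1}$$
where $\lambda_{\min}$ is the smallest weight. Their bound for the shared factors is smaller when the covariates are accurate. The noise $\mathcal E$ in (1) is arbitrary and enters through its spectral norm. The bound also covers the worst component, which matters when components are interpreted individually.

Their guarantee assumes that distinct factors have inner products $O(n^{-1/2})$ and that $R=o(\sqrt n)$. Their initialization condition further requires $\kappa R=O(\sqrt n)$, where $\kappa=\lambda_{\max}/\lambda_{\min}$. Uniqueness of the decomposition persists at much larger ranks. One may therefore hope that (1) does too, especially with strong covariates.

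In this article we locate the point at which (1) fails for every method. The obstruction comes from shifting $m$ nearly orthogonal components by a common vector $tg$ in all three modes. For a suitable arrangement, the tensor changes by $mt^3g^{\otimes3}$ plus a remainder of spectral norm $O(t)$. Many small shifts can thus imitate a whole component. We build two decompositions that exchange a real component for an imitated one. Their factors span the same subspaces, and they produce identical covariate matrices.

We then prove that such examples are extremal. The main tool is a global perturbation bound for incoherent CP decompositions with absolute constants and no bias term. It identifies the noise amplification under three levels of side information (Theorem 1), the signal-to-noise threshold for consistency (Theorem 2), and the range of ranks in which (1) can hold (Corollary 1).

### 1.1 Related work and paper organization

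**Tensor completion with side information:** Coupled factorization with missing entries was studied by Acar et al. (2011). Yu and Xi (2022) and Li and Ng (2026) use side information to reduce the sample size, and Tabanelli et al. (2025) study its computational benefit in a rank-one Gaussian model. Our question concerns growing rank and arbitrary noise, and our lower bounds place no restriction on computation.

**Perturbation bounds for CP decompositions:** The closest work is Auddy and Yuan (2023). They prove that the components of two orthogonal decompositions differ by at most a constant times the spectral distance between the tensors. This is the case $\rho=0$ of our Lemma 1. They treat nearly orthogonal tensors by orthogonal approximation, which leaves an error that does not vanish with the noise. Their example (15) shifts all factors of one mode by a common vector. We use that device in three modes, where it creates the cubic term above.

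Uniqueness follows from Kruskal (1977) for $R\lesssim\rho^{-1}$ (see Lim and Comon, 2014), and from Lovitz and Petrov (2023) throughout our range. Bhaskara et al. (2014) prove a robust Kruskal theorem with polynomial losses, and Vannieuwenhoven (2017) studies infinitesimal perturbations in Frobenius norm. Anandkumar et al. (2014), Sun et al. (2017), Hu et al. (2025) and Xu and Han (2025) give sufficient conditions for particular algorithms. To our knowledge, the sharp dependence of spectral-norm stability on rank and coherence was not known, even for fully observed tensors.

**Paper organization:** Section 2 fixes notation, Section 3 gives the model and an estimator, and Section 4 states the results. All proofs are in the supplementary material that follows the references.

## 2 Notation and Preliminaries

For $\mathcal X\in\mathbb R^{n\times n\times n}$ with $n\ge3$, write $\mathcal X(u,v,w)=\langle\mathcal X,u\otimes v\otimes w\rangle$. A dot leaves a mode uncontracted. The spectral norm $\|\mathcal X\|$ is the supremum of $|\mathcal X(u,v,w)|$ over unit vectors. The entrywise product is $\circ$. The letters $c,C$ denote positive absolute constants that may change between lines.

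Fix $d\le n$ and $\mu\ge1$. A vector is *flat* if its entries are at most $\mu/\sqrt d$ in absolute value. Define
$$\|\mathcal X\|_\flat=\sup|\mathcal X(u,v,w)|,$$
where $u,v,w$ are $d$-sparse, have Euclidean norm at most one, and at least two of them are flat. This is a variant of the incoherent norms of Yuan and Zhang (2017). It is at most the sparse spectral norm of Ibriga and Sun, and hence at most $\|\mathcal X\|$. Allowing the remaining vector to be $2d$-sparse increases the supremum by at most a factor $\sqrt2$.

Unit vectors $u_1,\dots,u_R$ have *coherence* at most $\rho$ if $|\langle u_r,u_s\rangle|\le\rho$ for $r\ne s$. Gershgorin's theorem then gives, for every vector $x$ and every $I\subseteq[R]$,
$$\sum_{s\in I}\langle x,u_s\rangle^2\le(1+|I|\rho)\|x\|_2^2.\tag{2}$$

## 3 Methodology

### 3.1 Model

A decomposition $\theta$ consists of $R$ components $\mathcal X_r=\lambda_ra_r\otimes b_r\otimes c_r$ with unit factors and weights in $[\lambda_{\min},\kappa\lambda_{\min}]$, where $\lambda_{\min}>0$. Its tensor is $\mathcal T=\sum_r\mathcal X_r$. Primes, stars and hats on $\theta$ carry over to these objects.

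We observe $P_\Omega(\mathcal T^*+\mathcal E)$. The set $\Omega$ contains each index independently with probability $p$, and $P_\Omega$ sets the other entries to zero. We compare three levels of side information.

- **Level 0.** We observe the coupled matrix $\sum_r\sigma_ra_r^*v_r^\top$ without noise, and an analogous matrix for each of the other two modes. The weights $\sigma_r>0$ and the unit loadings $v_r$ are unknown.
- **Level 1.** We also receive vectors $\tilde a_r$ with $\|\tilde a_r-a_r^*\|_2\le1/2$ for all $r$.
- **Level 2.** We also receive all $a_r^*$ and all $b_r^*$ exactly.

Level 0 is the most favorable version of the coupled model. The loss is
$$\operatorname{dist}(\theta,\theta')=\min_\pi\max_r\|\mathcal X_r-\mathcal X'_{\pi(r)}\|_F,$$
where $\pi$ ranges over permutations. By Lemma 4 below, $\sqrt2\operatorname{dist}/\lambda_{\min}$ bounds every factor error up to sign and every relative weight error.

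### 3.2 Estimator

Let $\hat\theta$ minimize $\|P_\Omega(\mathcal T^*+\mathcal E-\mathcal T)\|_\flat$ over the compact set of decompositions that satisfy Assumption 1 below. At Levels 1 and 2, we also require agreement with the supplied factor information. The estimator ignores the coupled matrices. Its role is to show that our lower bounds are sharp, and we do not claim that it runs in polynomial time.

As in Keshavan et al. (2010), we measure the noise by its observed part,
$$\nu=p^{-1}\|P_\Omega(\mathcal E)\|_\flat.$$
Lemma 3 shows that $\nu=O_p(\|\mathcal E\|/\sqrt p)$ in the non-sparse setting of (1).

## 4 Theoretical Analysis

We first let the weights be arbitrary and then track their ratio $\kappa$. Both cases use the following conditions.

**Assumption 1** (Tensor and matrix structure)

i. All factors and loadings are $d$-sparse and flat.

ii. The factors of each mode, and the loadings of each matrix, have coherence at most $\rho$.

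iii. $R\rho^2\le c_*$, where $c_*$ is a sufficiently small absolute constant.

With $\rho=c_0/\sqrt d$, parts i and ii are the structural conditions of Ibriga and Sun. Part iii allows ranks of order $d$. It also implies that $\rho$ is small.

**Assumption 2** (Reveal probability) $p\ge C\mu^4R\log(n)/d$ for a sufficiently large $C$.

For $d=n$ and $R\ge\sqrt n$, this is weaker than the requirement $p\gtrsim R^2\log^2(n)/n^{3/2}$ in their equal-weight theorem. We have not optimized it.

Call $\theta,\theta'$ a *confusable pair* if, for every $\sigma>0$, they can be given loadings and covariate weights in $[\sigma/2,2\sigma]$ such that Assumption 1 holds and both produce the same three matrices of rank $R$. Give $\theta$ the noise $(\mathcal T'-\mathcal T)/2$ and give $\theta'$ its negative. The data then coincide for every $\Omega$. Hence every estimator has loss at least $\operatorname{dist}(\theta,\theta')/2$ on one of the two instances.

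Under Assumption 2, Lemma 2 shows that these instances have $\nu\le\|\mathcal T-\mathcal T'\|$ with probability at least $1-n^{-9}$. So the lower bounds below hold in terms of $\nu$ as well. All of them assume $\mu\ge5$ and $R<d$.

### 4.1 Case 1: General Weights

Put $L_0=1+R\rho$, $L_1=1+R\rho^{3/2}$ and $L_2=1$.

**Theorem 1 (Noise amplification).** *Suppose Assumptions 1 and 2 hold, and consider Level $j\in\{0,1,2\}$.*

- ***Upper bound:*** *With probability at least $1-n^{-9}$, simultaneously for all $\mathcal E$,*
$$\operatorname{dist}(\hat\theta,\theta^*)\le CL_j\,\nu.$$
*On the same event, $\|\hat{\mathcal T}-\mathcal T^*\|_F^2\le CR\nu^2$ and, after relabeling, $R^{-1}\sum_r\|\hat{\mathcal X}_r-\mathcal X_r^*\|_F^2\le C\nu^2$.*
- ***Lower bound:*** *For suitable weights there is a confusable pair with the same Level $j$ information and*
$$\operatorname{dist}(\theta,\theta')\ge cL_j\|\mathcal T-\mathcal T'\|>0.$$
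*For $j=1$, the pair can have $\kappa\le2$, identical first-mode factors, and arbitrarily close factors in the other modes.*

Table 1 summarizes the result. The amplification affects only the worst components: the average component error stays of order $\nu$ over the whole range of ranks.

**Table 1.** Sharp amplification factors. The last column takes $\rho\asymp d^{-1/2}$.

| Side information | Amplification | Bounded for |
|---|---|---|
| None, or noiseless coupled matrices on all modes | $1+R\rho$ | $R\lesssim d^{1/2}$ |
| One factor matrix, roughly or exactly | $1+R\rho^{3/2}$ | $R\lesssim d^{3/4}$ |
| Two factor matrices, exactly | $1$ | all ranks allowed |

**Remark 1** (Conditioning). The Level 0 example is not caused by nearly dependent factors. Its factor matrices have smallest singular value at least $1/2$, and each covariate matrix is a multiple of a rank-$R$ orthogonal projection. In all our examples the factor matrices have full column rank, so the decompositions are unique by Kruskal's theorem.

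### 4.2 Case 2: Weights with a Given Ratio

For a sufficiently small absolute constant $c_1$, define
$$S=\begin{cases}1,&\kappa R\rho^{3/2}\le c_1,\\ \min\{1+R\rho,\;R^{1/3}\},&\text{otherwise.}\end{cases}$$

**Theorem 2 (Signal-to-noise threshold).** *Suppose Assumptions 1 and 2 hold, and consider Level 0 with any $\kappa\ge1$. There is an absolute constant $C_1$ for which the following hold.*

- ***Upper bound:*** *On the event of Theorem 1, if $\lambda_{\min}\ge CS\nu$, then $\operatorname{dist}(\hat\theta,\theta^*)\le CL_1\nu$.*
- ***Lower bound:*** *If $\kappa R\rho^{3/2}\notin(c_1,C_1)$, there is a confusable pair with*
$$\|\mathcal T-\mathcal T'\|\le C\lambda_{\min}/S,\qquad\operatorname{dist}(\theta,\theta')\ge\lambda_{\min}/2.$$
*If $\kappa R\rho^{3/2}\ge C_1$ and $R\ge1+4/\rho$, one component of $\theta$ has, in every mode, absolute inner product at most $\sqrt\rho$ with all factors of $\theta'$.*

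Assumption 1 gives $R\rho^{3/2}\le R^{1/3}$, so $L_1\le2S$. All components are therefore estimated consistently when $\lambda_{\min}/(S\nu)\to\infty$, and this is impossible when the ratio is a small constant. For equal weights and $\rho\asymp n^{-1/2}$, the threshold jumps from $1$ to $n^{1/4}$ while the rank changes by a constant factor near $n^{3/4}$.

**Corollary 1 (Range of validity of (1)).** *Let $d=n$ and $\rho=c_0/\sqrt n$, with $c_0>0$ and $\mu\ge5$ fixed. Constants here may depend on $c_0$ and $\mu$. Let $R\le cn$, and let $\mathcal E$ be deterministic.*

1. *Suppose $R=O(\sqrt n)$ or $\kappa R\le cn^{3/4}$. If Assumption 2 holds and $\|\mathcal E\|/(\sqrt p\lambda_{\min})\to0$, then $\hat\theta$ attains (1) for all factors and relative weights.*
2. *Suppose $R/\sqrt n\to\infty$, $\kappa R\ge Cn^{3/4}$ and $p\min\{R^2/n,R^{2/3}\}\to\infty$. There are pairs of instances with $\|\mathcal E\|/(\sqrt p\lambda_{\min})\to0$ and noiseless covariates of any strength on which no estimator of the factors is consistent.*
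3. *Suppose $\sqrt p\,R/n^{3/4}\to\infty$. No estimator attains (1) uniformly, even if $\kappa\le2$, one factor matrix is known, and an initial value of any prescribed positive accuracy is supplied.*

**Remark 2** (Scope). Theorems 1 and 2 are sharp in $\nu$ for every $p$ allowed by Assumption 2. Corollary 1 identifies, up to constants, the ranks at which (1) holds for all such $p$. Above those ranks, we do not determine the exact joint dependence on $\|\mathcal E\|$ and $p$ as $p\to0$. The lower bounds use structured noise, as (1) permits, and make no claim about independent Gaussian noise.

# Supplementary Material

Section S.1 proves the main results from three lemmas, Section S.2 proves those lemmas, and Section S.3 contains an auxiliary lemma on rank-one tensors. For two decompositions we write
$$\mathcal D=\mathcal T-\mathcal T',\qquad\mathcal D_r=\mathcal X_r-\mathcal X'_r,\qquad e_r=\|\mathcal D_r\|_F,\qquad\eta=\|\mathcal D\|_\flat.$$
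The restriction of $e=(e_r)$ to an index set $I$ is $e_I$.

## S.1 Proofs of the Main Theorems

**Lemma 1 (Perturbation).** *Let $\theta,\theta'$ satisfy Assumption 1.*

*(a) After relabeling, $\|e\|_2\le C\sqrt R\,\eta$ and $\|e\|_\infty\le CL_0\eta$. If $\lambda_{\min}\ge CS\eta$, then $\|e\|_\infty\le CL_1\eta$.*

*(b) If $\langle a_r,a'_r\rangle\ge1/2$ for all $r$, then $\|e\|_\infty\le CL_1\eta$.*

*(c) If $a_r=a'_r$ and $b_r=b'_r$ for all $r$, then $\|e\|_\infty\le2\eta$.*

**Lemma 2 (Sampling).** *Fix $\theta$. Under Assumptions 1 and 2, with probability at least $1-n^{-9}$, every $\theta'$ satisfying Assumption 1 obeys $\|p^{-1}P_\Omega(\mathcal D)-\mathcal D\|_\flat\le\eta/2$.*

**Lemma 3 (Noise).** *If $d=n$, $p\ge\log(n)/n$ and $\mathcal E$ is deterministic, then $\mathbb E\nu\le C\mu^2\|\mathcal E\|/\sqrt p$.*

### S.1.1 Upper bounds in Theorems 1 and 2

Take $\theta=\theta^*$ and $\theta'=\hat\theta$. Since $\theta^*$ is feasible, $p^{-1}\|P_\Omega(\mathcal D)\|_\flat\le2\nu$. Lemma 2 then gives $\eta\le4\nu$. At Level 1 we have $\|\hat a_r-a_r^*\|_2\le1$, and hence $\langle\hat a_r,a_r^*\rangle\ge1/2$. All the component bounds now follow from Lemma 1. Finally, Lemma 4(a) gives $|\langle\mathcal D,\mathcal D_r\rangle|\le C\eta e_r$, so $\|\mathcal D\|_F^2\le C\eta\|e\|_1\le CR\eta^2$. ∎

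### S.1.2 Lower bounds in Theorems 1 and 2

We work in the first $d$ coordinates and use the discrete cosine basis. It is orthonormal and has entries at most $\sqrt{2/d}$ in absolute value.

**Step 1: Bounded amplification.** Take factors and loadings from this basis, with equal weights. Slightly increasing one tensor weight gives a confusable pair with identical factors and $\operatorname{dist}=\|\mathcal T-\mathcal T'\|$. This proves the bound in Theorem 1 whenever $L_j\le6$.

Negating one factor together with its loading gives a pair with $\|\mathcal T-\mathcal T'\|=2\lambda_{\min}$ and $\operatorname{dist}\ge\lambda_{\min}$. This proves the displayed bounds in Theorem 2 whenever $S\le6$. We may therefore assume that $m:=R-1\ge4/\rho$.

**Step 2: Shifted simplices.** Choose distinct basis vectors $q_1,\dots,q_m,g,h$, and put $f_s=q_s-m^{-1}\sum_iq_i$. Then $\sum_sf_s=0$, and $\Pi=\sum_sf_sf_s^\top$ is an orthogonal projection of rank $m-1$. Because $\sum_sf_s=0$,
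$$\begin{aligned}\sum_s(f_s+u)\otimes(f_s+v)\otimes(f_s+w)={}&\sum_sf_s^{\otimes3}+m\,u\otimes v\otimes w\\&+\sum_s(u\otimes f_s\otimes f_s+f_s\otimes v\otimes f_s+f_s\otimes f_s\otimes w).\end{aligned}\tag{S1}$$
The three sums on the second line have spectral norms $\|u\|_2$, $\|v\|_2$ and $\|w\|_2$.

For linearly independent $u,z\in\operatorname{span}(g,h)$, let $[u;z]$ denote the family $(f_1+u,\dots,f_m+u,z)$. Each such family is a basis of the same space, $\operatorname{range}(\Pi)\oplus\operatorname{span}(g,h)$.

Suppose that $\|u\|_2^2\le\rho/2$ and $|\langle u,z\rangle|\le\rho\|z\|_2/2$. Then the normalized family satisfies the coherence and flatness conditions strictly. Indeed:

- $\|f_s+u\|_2^2=1-1/m+\|u\|_2^2\ge3/4$;
- $|\langle f_s+u,f_{s'}+u\rangle|=\big|\|u\|_2^2-1/m\big|\le\rho/2$ for $s\ne s'$;
- the basis coefficients of $f_s+u$ and of $z/\|z\|_2$ have $\ell_1$ norm at most 3, so all normalized entries are below $5/\sqrt d$.

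Below we write unnormalized vectors and absorb their norms into the weights.

**Step 3: Exchanging a component.** Let $t>0$ satisfy $1/m\le t^2\le\rho/2$, and put $\tau=1/(mt)$. Then $\tau^2\le1/m\le\rho/4$. Define
$$\mathcal T=\sum_s(f_s+th)^{\otimes3}+mt^3g^{\otimes3},\qquad\mathcal T'=\sum_s(f_s+tg)^{\otimes3}+mt^3h^{\otimes3}.$$
By (S1), both contain $mt^3(g^{\otimes3}+h^{\otimes3})$, and
$$\|\mathcal T-\mathcal T'\|\le3\sqrt2\,t.$$
The vector $g$ has absolute inner product at most $\sqrt\rho$ with every normalized factor of $\theta'$. Hence $\operatorname{dist}(\theta,\theta')\ge mt^3/2$.

In every mode, use the loadings $[\tau h;g]$ for $\theta$ and $[\tau g;h]$ for $\theta'$. Then
$$\sum_s(f_s+th)(f_s+\tau h)^\top+gg^\top=\Pi+hh^\top+gg^\top,$$
which is symmetric in $g$ and $h$. Multiplying by $\sigma$ shows that the pair is confusable. The Gram matrix of $[th;g]$ has eigenvalues $1$ and $mt^2\ge1$, which justifies Remark 1.

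Taking $t^2=\rho/2$ gives $\operatorname{dist}/\|\mathcal T-\mathcal T'\|\ge cR\rho$. This proves Theorem 1 at Level 0.

For Theorem 2, suppose $\kappa R\rho^{3/2}\ge C_1$. The ratio of the last weight to each of the others is
$$\varphi(t)=\frac{mt^3}{(1-1/m+t^2)^{3/2}}.$$
If $\varphi(\sqrt{\rho/2})\le1$, take $t^2=\rho/2$. Then $\varphi(t)\ge cR\rho^{3/2}\ge1/\kappa$ for large $C_1$, and $mt^2\ge cR\rho$. Otherwise, since $\varphi(m^{-1/2})<1$, some permitted $t$ has $\varphi(t)=1$, and then $mt^2\ge cR^{1/3}$.

In either case, rescale so that the last weight is $\lambda_{\min}$. All weights lie in $[\lambda_{\min},\kappa\lambda_{\min}]$, the distance is at least $\lambda_{\min}/2$, and
$$\|\mathcal T-\mathcal T'\|\le\frac{3\sqrt2\,\lambda_{\min}}{mt^2}\le\frac{C\lambda_{\min}}S.$$

**Step 4: A local example.** Let $t^2=\rho/2$ and $\tau=1/(mt)$. For small $\delta>0$, put $\psi=mt\rho\delta/2$. Form the components from the following families.

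| | Mode 1 | Mode 2 | Mode 3 |
|---|---|---|---|
| $\theta$ | $[\tfrac\rho2g+\tau h;\,g]$ | $[\tau h;\,g]$ | $[th;\,g]$ |
| $\theta'$ | $[\tfrac\rho2g+\tau h;\,g]$ | $[\tau h+\delta g;\,g]$ | $[th;\,g-\psi h]$ |

For small $\delta$, both satisfy Assumption 1 and all weights are $1+O(\rho)$. The cubic term in (S1) changes by $\psi\,g\otimes g\otimes h+\delta\,h\otimes g\otimes h$. The change in the last component cancels the first summand. Therefore
$$\mathcal T'-\mathcal T=\delta\Big(\sum_sf_s\otimes g\otimes f_s+h\otimes g\otimes h\Big),$$
which has spectral norm $\delta$. For small $\delta$ the optimal permutation is the identity, so $\operatorname{dist}\ge\psi\ge cR\rho^{3/2}\delta$.

Give $\theta$ the loadings $[\tau h;g]$ in each mode. The factors of $\theta'$ are bases of the same spaces, so there are unique unnormalized loadings for $\theta'$ that reproduce the three matrices. They are supported on the first $d$ coordinates and tend to $[\tau h;g]$ as $\delta\to0$. The inequalities in Step 2 are strict, so these loadings satisfy Assumption 1 for small $\delta$. This proves Theorem 1 at Level 1. ∎

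### S.1.3 Proof of Corollary 1

Part 1 follows from Lemma 3 and the upper bounds: use Theorem 1 when $R=O(\sqrt n)$ and Theorem 2 when $\kappa R\le cn^{3/4}$.

For part 2, the pair in Step 3 has $\|\mathcal E\|/(\sqrt p\lambda_{\min})\le C/(S\sqrt p)\to0$. Its factors differ by a constant under every permutation and choice of signs.

For part 3, the pair in Step 4 has $\|\mathcal E\|=\delta/2$ and weights of order one, and one factor differs by at least $cR\rho^{3/2}\delta$. Since $\delta$ is arbitrarily small, $\theta$ is a valid initial value for both instances. Parts 2 and 3 do not use Assumption 2. ∎

## S.2 Proofs of Lemmas 1, 2 and 3

### S.2.1 Proof of Lemma 1

As in the matrix argument of Wedin (1972), we contract the difference against one factor from each decomposition. This controls the components that have a partner. A separate argument bounds the weights of the others.

**Step 1: Components with a partner.** Fix any labeling. Suppose that, for each $r\in I$, the factors of $\mathcal X_r$ and $\mathcal X'_r$ have absolute inner product at least $1/2$ in some mode. We claim that
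$$\|e_I\|_2\le C\sqrt{|I|}\,\eta+C\rho\sqrt{(1+R\rho)(1+|I|\rho)}\,\|e\|_2.\tag{S2}$$

By Lemma 4(a),
$$\mathcal D_s=x_s\otimes b_s\otimes c_s+a'_s\otimes y_s\otimes c_s+a'_s\otimes b'_s\otimes z_s,\tag{S3}$$
where $x_s,y_s,z_s$ have norm at most $4e_s$. The vector $\mathcal D_r(a'_r,\cdot,c_r)$ lies in $\operatorname{span}(b_r,b'_r)$. Its norm therefore equals $\mathcal D_r(a'_r,u_r,c_r)$ for some $2d$-sparse unit vector $u_r$. We have $|\mathcal D(a'_r,u_r,c_r)|\le\sqrt2\eta$. For $s\ne r$, (S3) gives
$$|\mathcal D_s(a'_r,u_r,c_r)|\le\rho|\langle x_s,a'_r\rangle\langle b_s,u_r\rangle|+4\rho^2e_s+\rho|\langle z_s,c_r\rangle\langle b'_s,u_r\rangle|.$$
Sum over $s\neq r$ and apply Cauchy–Schwarz and (2):
$$\begin{aligned}\|\mathcal D_r(a'_r,\cdot,c_r)\|_2\le{}&\sqrt2\eta+4\rho^2\sqrt R\,\|e\|_2\\&+\rho\sqrt{1+R\rho}\,\Big[\Big(\sum_s\langle x_s,a'_r\rangle^2\Big)^{1/2}+\Big(\sum_s\langle z_s,c_r\rangle^2\Big)^{1/2}\Big].\end{aligned}$$
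By (2) again, the bracket has $\ell_2$ norm over $r\in I$ at most $8\sqrt{1+|I|\rho}\,\|e\|_2$. Hence the left side has $\ell_2$ norm over $I$ bounded by the right side of (S2).

The six orderings of the modes give this bound for all six contractions in Lemma 4(b), which then yields (S2).

**Step 2: Parts (b) and (c).** In part (b), every index qualifies for Step 1. Taking $I=[R]$ gives $\|e\|_2\le C\sqrt R\eta+C(\rho+R\rho^2)\|e\|_2$, so $\|e\|_2\le C\sqrt R\eta$. Now take $I=\{r\}$ and use $\rho\sqrt{R(1+R\rho)}\le L_1$. This gives $e_r\le CL_1\eta$.

In part (c), $\mathcal D_s=a_s\otimes b_s\otimes z_s$ with $\|z_s\|_2=e_s$. For $e_r>0$, testing $\mathcal D$ against $\mathcal D_r/e_r$ gives $e_r\le\sqrt2\eta+R\rho^2\|e\|_\infty$, which proves the claim.

**Step 3: Matching and the average error.** Put $\mathcal U_r=a_r\otimes b_r\otimes c_r$, and define
$$G_{rs}=\langle\mathcal U_r,\mathcal U'_s\rangle,\qquad K_{rs}=\tfrac13\big(\langle a_r,a'_s\rangle^2+\langle b_r,b'_s\rangle^2+\langle c_r,c'_s\rangle^2\big).$$
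The arithmetic–geometric mean inequality gives $|G_{rs}|\le K_{rs}^{3/2}$. The matrix $(\langle a_r,a'_s\rangle^2)$ is the cross Gram matrix of the families $(a_r\otimes a_r)$ and $(a'_s\otimes a'_s)$, each of coherence at most $\rho^2$. The same holds in the other modes, so $K$ has operator norm at most $1+R\rho^2$.

By (2), each row and column of $G$ has squared norm at most $1+R\rho^3<9/8$. It therefore contains at most one entry above $3/4$. Relabel so that all such entries are diagonal, and put
$$N=\{r:G_{rr}>3/4\},\qquad F=[R]\setminus N,\qquad\Lambda_r=\max(\lambda_r,\lambda'_r).$$
Step 1 applies to every subset of $N$. For $r\in F$ and every $s$,
$$\Lambda_r/2\le e_r\le2\Lambda_r,\qquad G_{rs}\le(3/4)^{1/3}K_{rs}\le0.91K_{rs}.$$
For $r\in F$, testing $\mathcal D$ against $\mathcal U_r$ gives
$$\lambda_r\le\eta+2\rho^3\|e\|_1+\sum_{s\in F}\lambda'_sG_{rs}+\sum_{s\in N}|\langle\mathcal D_s,\mathcal U_r\rangle|.\tag{S4}$$
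For $s\ne r$, (S3) gives
$$|\langle\mathcal D_s,\mathcal U_r\rangle|\le Ce_s(\rho^2+K_{rs}).\tag{S5}$$
Taking $\ell_2$ norms over $r\in F$ in (S4), we get
$$\|\lambda_F\|_2\le\sqrt R\eta+CR\rho^2\|e\|_2+0.92\|\lambda'_F\|_2+C\|e_N\|_2.$$
The same inequality holds with $\theta$ and $\theta'$ exchanged. Adding the two yields $\|e_F\|_2\le C(\sqrt R\eta+R\rho^2\|e\|_2+\|e_N\|_2)$. Together with (S2) for $I=N$, this gives $\|e\|_2\le C\sqrt R\eta+C(\rho+R\rho^2)\|e\|_2$. For small $c_*$,
$$\|e\|_2\le C\sqrt R\,\eta,\qquad\|e\|_1\le CR\eta.\tag{S6}$$

Next apply (S2) to the indices of the $\ell$ largest errors in $N$. Since $\sqrt\rho L_1\le2$, the $\ell$-th largest is at most $C(1+L_1/\sqrt\ell)\eta$. Using $L_1\le2R^{1/3}$, we obtain
$$\|e_N\|_\infty\le CL_1\eta,\qquad\sum_{s\in N}e_s^3\le C(R+L_1^3)\eta^3\le CR\eta^3.\tag{S7}$$

**Step 4: Components without a partner.** If $F$ is empty, (S6) and (S7) prove part (a). Otherwise let $\Lambda=\max_{s\in F}\Lambda_s$. By symmetry, assume that $\Lambda=\lambda_r$ with $r\in F$.

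Put $J=\{s:K_{rs}>20\rho\}$. By (2),
$$\sum_{s\in J}K_{rs}\le1+|J|\rho\le1+\frac1{20}\sum_{s\in J}K_{rs},$$
so this sum is at most $20/19$. Write $\varepsilon_s=e_s/\Lambda_s$, and split the sums in (S4) as follows.

- The indices in $F\cap J$ contribute at most $0.91\cdot\frac{20}{19}\Lambda\le0.96\Lambda$.
- Each $s\in F\setminus J$ contributes at most $\lambda'_s(20\rho)^{3/2}\le C\rho^{3/2}e_s$.
- The indices in $N\cap J$ contribute at most $C\|e_N\|_\infty+C\rho^2\|e\|_1$, by (S5).
- Each $s\in N\setminus J$ with $\varepsilon_s\ge\sqrt\rho$ contributes at most $\Lambda_s(\rho^3+K_{rs}^{3/2})\le C\Lambda_s\rho^{3/2}$.
- Each $s\in N\setminus J$ with $\varepsilon_s<\sqrt\rho$ contributes at most $C\rho^2e_s+C\Lambda_s\varepsilon_s^3$. This follows from (S5), because Lemma 4(a) gives $K_{rs}\le(\rho+\sqrt2\varepsilon_s)^2$.

With (S6) and (S7), these bounds give
$$\Lambda\le CL_1\eta+C\Gamma,\qquad\Gamma=\sum_{s\in N}\Lambda_s\min(\varepsilon_s,\sqrt\rho)^3.$$
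Each summand of $\Gamma$ is bounded by each of $\rho e_s$, $\kappa\lambda_{\min}\rho^{3/2}$ and $e_s^3/\lambda_{\min}^2$. Hence
$$\lambda_{\min}\le\Lambda\le CL_1\eta+C\min\Big\{R\rho\,\eta,\ \ \kappa R\rho^{3/2}\lambda_{\min},\ \ \frac{R\eta^3}{\lambda_{\min}^2}\Big\}.\tag{S8}$$
The first term of the minimum gives $\Lambda\le CL_0\eta$, and so $\|e\|_\infty\le CL_0\eta$. The third gives $\lambda_{\min}\le CR^{1/3}\eta$. If $\kappa R\rho^{3/2}\le c_1$, the second can be absorbed on the left, which gives $\lambda_{\min}\le C\eta$.

Thus a nonempty $F$ forces $\lambda_{\min}\le CS\eta$. When $\lambda_{\min}$ is larger, $F$ is empty and (S7) completes the proof. ∎

### S.2.2 Proof of Lemma 2

Let $\xi_{ijk}$ be the indicator of $(i,j,k)\in\Omega$, and put
$$\mathcal Z_{ijk}=\xi_{ijk}/p-1,\qquad H=d\log n,\qquad\zeta=\frac{\mu^4R\log n}{pd}.$$
By Assumption 2, $\zeta$ is small. In particular, $R\le d$ and $1/p\le n$. We bound two suprema.

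Let $Y_1$ be the supremum of $|\mathcal Z(u,v,w)|$ over $d$-sparse vectors, two with Euclidean norm at most one and the third with entries in $[-1,1]$. For fixed vectors, the variance is at most $d/p$ and each summand is bounded by $1/p$.

Let $Y_2$ be the supremum of
$$\Big|\sum_{j,k}\mathcal Z_{ijk}Q_{jk}v_jw_k\Big|,\qquad Q=\sum_s\omega_sb_sc_s^\top,$$
over $i\in[n]$, unit $\omega\in\mathbb R^R$, and flat $d$-sparse $v,w$ of norm at most one. Here $b_s,c_s$ are the fixed factors of $\theta$. We have $\|Q\|_F^2\le1+R\rho^2\le2$ and $|Q_{jk}|\le\sqrt R\mu^2/d$. So the variance is at most $2\mu^4/(pd^2)$, and each summand is bounded by $\sqrt R\mu^4/(pd^2)$.

Both parameter sets have $n^{-10}$-nets of size $e^{CH}$. Both forms are $Cn^3$-Lipschitz in each vector argument, so the discretization error is negligible. Bernstein's inequality and a union bound give, with probability at least $1-n^{-9}$,
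$$Y_1\le C\big(\sqrt{dH/p}+H/p\big)\le CH/p,\qquad Y_2\le C\frac{\sqrt\zeta+\zeta}{\sqrt R},$$
together with the analogues of the second bound for the other two modes.

Label $\theta'$ as in Lemma 1(a). Take a triple $(u,v,w)$ from the definition of $\|\cdot\|_\flat$ with $v,w$ flat; the other cases follow by reordering the modes. Expand $(\mathcal Z\circ\mathcal D)(u,v,w)$ by (S3).

The terms containing $x_s$ have total absolute value at most
$$Y_2\sum_i|u_i|\Big(\sum_sx_s(i)^2\Big)^{1/2}\le4Y_2\|e\|_2.$$
The term containing $y_s$ is $\mathcal Z(a'_s\circ u,\,y_s\circ v,\,c_s\circ w)$. Its arguments are $d$-sparse. The first two have Euclidean norms at most $\mu/\sqrt d$ and $4e_s\mu/\sqrt d$, and the third has entries bounded by $\mu^2/d$. This term is therefore at most $4e_s\mu^4Y_1/d^2$ in absolute value. The same bound holds for the term containing $z_s$.

Summing over $s$ and using $\|e\|_1\le\sqrt R\|e\|_2$ and Lemma 1(a), we get
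$$\|\mathcal Z\circ\mathcal D\|_\flat\le C\sqrt\zeta\,\|e\|_2/\sqrt R\le C\sqrt\zeta\,\eta\le\eta/2.\qquad∎$$

### S.2.3 Proof of Lemma 3

Normalize so that $\|\mathcal E\|=1$, and put $W=\max_i\sum_{j,k}\xi_{ijk}\mathcal E_{ijk}^2$. The summands lie in $[0,1]$. Each slice has squared Frobenius norm at most $n$, so each sum has mean at most $pn$. The exponential moment bound gives $\mathbb EW\le\log n+2pn\le3pn$.

By symmetrization, $\mathbb E\|P_\Omega(\mathcal E)-p\mathcal E\|_\flat\le2\mathbb E\|\epsilon\circ\xi\circ\mathcal E\|_\flat$, where $\epsilon$ has independent random signs. Given $\xi$, the value of $\epsilon\circ\xi\circ\mathcal E$ at a triple with $v,w$ flat is sub-Gaussian with variance proxy $\mu^4W/n^2$.

Since $d=n$, each of the three vectors ranges over a symmetric convex body. Each body has a $1/6$-net in its own norm of size at most $13^n$. By trilinearity, the supremum is at most twice the maximum over the product of these nets. Its expectation is therefore at most $C\mu^2\sqrt{\mathbb EW/n}\le C\mu^2\sqrt p$.

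The other two choices of flat modes are identical. Hence $\mathbb E\nu\le1+C\mu^2/\sqrt p$. ∎

## S.3 Auxiliary Lemma

**Lemma 4.** *Let $\mathcal D=\lambda\,a\otimes b\otimes c-\lambda'a'\otimes b'\otimes c'$, with unit factors and positive weights. Put $e=\|\mathcal D\|_F$ and $\Lambda=\max(\lambda,\lambda')$.*

*(a) We have $|\lambda-\lambda'|\le e$. In each mode, the two factors are within $\sqrt2e/\Lambda$ up to sign. Moreover,*
$$\mathcal D=x\otimes b\otimes c+a'\otimes y\otimes c+a'\otimes b'\otimes z,$$
*where $x\in\operatorname{span}(a,a')$, $y\in\operatorname{span}(b,b')$ and $z\in\operatorname{span}(c,c')$ have norm at most $4e$.*

*(b) Let $\Delta$ be the largest norm of the six vectors obtained by contracting $\mathcal D$ with a primed factor in one mode and an unprimed factor in another. If the two factors in some mode have absolute inner product at least $1/2$, then $e\le11\Delta$.*

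**Proof.** Write $\alpha=\langle a,a'\rangle$, $\beta=\langle b,b'\rangle$ and $\gamma=\langle c,c'\rangle$. Negating two primed factors changes neither statement, so assume $\alpha,\beta\ge0$. The expansion in (a) holds with
$$x=\lambda(a-a'),\qquad y=\lambda(b-b'),\qquad z=\lambda c-\lambda'c'.$$

(a) The weight bound is the triangle inequality. Projecting the heavier term orthogonally to the lighter one gives $e\ge\Lambda\sqrt{1-\alpha^2\beta^2\gamma^2}$. Since $\|a-a'\|_2\le\sqrt2\sqrt{1-\alpha^2}$, and likewise up to sign in the other modes, the factor bounds follow. Thus $\|x\|_2,\|y\|_2\le\sqrt2e$ and $\|z\|_2\le e+2\sqrt2e\le4e$.

(b) By symmetry, assume $\alpha\ge1/2$ and $\lambda\ge\lambda'$. If $\lambda\le4\Delta$, then $e\le8\Delta$, so suppose $\lambda>4\Delta$.

Projecting $\mathcal D(a',\cdot,c)=\lambda\alpha b-\lambda'\gamma b'$ orthogonally to $b'$ gives $\lambda\sqrt{1-\beta^2}\le2\Delta$. In particular, $\beta\ge1/2$. Projecting $\mathcal D(\cdot,b',c)=\lambda\beta a-\lambda'\gamma a'$ orthogonally to $a'$ then gives $\lambda\sqrt{1-\alpha^2}\le2\Delta$. Hence $\|x\|_2,\|y\|_2\le2\sqrt2\Delta$. Finally,
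$$z=\mathcal D(a',b,\cdot)+\lambda(1-\alpha)c-\lambda'(1-\beta)c'$$
has norm at most $5\Delta$. Therefore $e\le(4\sqrt2+5)\Delta\le11\Delta$. ∎
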